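# Can the Difference Be Minimized? Faithful Contrastive Explanations with and without Quantified Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contrastive ABox explanation (CE) says why $a$ is an instance of a concept $C$ while $b$ is not. It instantiates one pattern for both individuals and lists what $b$ lacks. This difference has been claimed to be minimizable in polynomial time with an entailment oracle. We show that, unless P = NP, the claim fails for a fixed $\mathcal{EL}$ ontology. We then find the exact boundary for *faithful* CEs, whose pattern itself entails $C$. For every fixed $\mathcal{EL}_\bot$ TBox and concept, verifying that a faithful syntactic CE has a subset-minimal difference is in P if the concept is bounded, and coNP-complete otherwise. Quantified variables change this in both directions. If they range over the ABox, a faithful CE with a smallest difference can be computed with polynomially many entailment checks, for every fixed $\mathcal{ALCI}$ TBox and concept. If they also range over anonymous objects, a minimal difference remains computable in polynomial time for fixed $\mathcal{EL}_\bot$ TBoxes and concepts. It becomes uncomputable for a fixed $\mathcal{ELI}$ TBox and for a fixed $\mathcal{ALC}$ TBox.

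## 1 Introduction

An ontology lets a system derive facts that nobody has entered, and users want to know where these come from. In description logics (DLs), a justification accounts for an entailment, and an abductive hypothesis accounts for a missing one. Koopmann, Mahmood, Ngonga Ngomo and Tiwari [1] join the two in *contrastive ABox explanations* (CEs). A CE instantiates a single pattern for an instance of a concept (the *fact*) and for a non-instance (the *foil*). The assertions that the foil lacks form the *difference*.

The central positive claim of [1], its Theorem 11, is that a subset-minimal difference can be found and verified in polynomial time, given an entailment oracle. That paper also proposes allowing quantified variables in the two instantiations, and leaves this variant open. The two topics turn out to be closely related. Consider the TBox

$$\mathsf{Sanctioned}\sqsubseteq\mathsf{Exposed},\qquad \exists\mathsf{buysFrom}.\mathsf{Exposed}\sqsubseteq\mathsf{Exposed}$$

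and the concept $\mathsf{Listed}\sqcap\mathsf{Exposed}$. Acme is listed and buys from a sanctioned firm. Acme and a partner also buy from each other. Bolt is not listed, and reaches a sanctioned firm through a chain of three purchases. One would like to say: *"Both have a chain of three purchases to a sanctioned firm, but only Acme is listed."*

Acme's chain, however, runs through its partner and back. Once its members are named, it is not a justification, and so it is not admitted as evidence. To use such a chain, we need a *simple* path of a prescribed length. With quantified variables, the members can stay unnamed and any walk will do. We show that the first phenomenon occurs for every unbounded $\mathcal{EL}_\bot$ concept, and that the second extends to all of $\mathcal{ALCI}$. These results concern *faithful* CEs, in which the pattern entails the concept before it is instantiated.

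Size-based preferences for a more general form of contrast are studied in [2]. It is known to be hard to decide whether an axiom or fact belongs to a justification [3, 4], and whether an inconsistent ABox has a consistent subset with a given consequence [5]. Our first two reductions use these ideas. Our dichotomy starts from the pumping of tree-shaped ABoxes used to classify query evaluation [6, 7], and refines it to control all justifications. Collapsing individuals by types already appears in [1]. For undecidability, we adapt the use of products of $\mathcal{ELI}$ models by Funk et al. [8], and the idea of Botoeva et al. [9] of forcing two shifted matches of a query with a disjunction.

**Contributions.** Throughout, the TBox and the concept are fixed and the ABox is the input. Table 1 gives an overview.

1. We show that both parts of Theorem 11 of [1] fail unless P = NP, with or without faithfulness.
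2. We classify all $\mathcal{EL}_\bot$ TBoxes and concepts by the complexity of verifying difference-minimality of faithful syntactic CEs.
3. We define CEs with quantified variables. For faithful syntactic CEs, they restore the claimed algorithmic bound in data complexity, even for differences of minimum cardinality.
4. We show that quantifying over anonymous objects keeps minimal differences of faithful CEs computable in $\mathcal{EL}_\bot$, but not in $\mathcal{ELI}$ or $\mathcal{ALC}$.

Proofs not given in the main text are in the appendix.

| faithful CEs | $\mathcal{EL}_\bot$ | $\mathcal{ELI}$, $\mathcal{ALC}$, $\mathcal{ALCI}$ |
|---|---|---|
| ground, syntactic | verification in P if bounded, otherwise coNP-complete (T8) | computation NP-hard for some TBox, already in $\mathcal{EL}$ (T5) |
| quantified, syntactic | smallest difference in P (T10) | smallest difference in P with oracle (T10) |
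| quantified, semantic | a minimal difference in P (T11) | uncomputable for some TBox (T12) |

*Table 1: Minimizing differences for a fixed TBox and concept.*

## 2 Description Logics

We use the standard syntax and semantics of $\mathcal{EL}$, $\mathcal{EL}_\bot$, $\mathcal{ALC}$ and $\mathcal{ALCI}$ [10]. The logic $\mathcal{ELI}$ is $\mathcal{EL}$ with inverse roles. An *ABox* is a finite set of assertions $A(u)$ and $r(u,v)$, where $A$ is a concept name and $r$ a role name. Consistency always refers to the TBox $\mathcal T$ under discussion. We write $\Sigma$ for the set of concept and role names in $\mathcal T$ and in the concept $C$ to be explained.

A *homomorphism* $\mathcal B\to\mathcal B'$ is a map on individuals that preserves assertions. It need not fix individual names. The *product* $\mathcal B\times\mathcal B'$ consists of the assertions on pairs whose two projections lie in $\mathcal B$ and $\mathcal B'$. We use the following standard facts about $\mathcal{ALCI}$ [11].

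- **F1.** If $h:\mathcal B\to\mathcal B'$ and $\mathcal T,\mathcal B\models C(u)$, then $\mathcal T,\mathcal B'\models C(h(u))$. Inconsistency is preserved in the same way. For consistent $\mathcal B$, entailment of $C(u)$ depends only on the $\Sigma$-assertions in the connected component of $u$.
- **F2.** There is a $\Sigma$-ABox $\mathcal N$, whose individuals are the types of $\mathcal T$, such that a $\Sigma$-ABox is consistent iff it has a homomorphism to $\mathcal N$.

A *tree* is a $\Sigma$-ABox whose role assertions form a tree directed away from a root, with one role name per edge. Homomorphisms between trees preserve roots. The *type* $\mathrm{tp}(t)$ of a tree $t$ consists of the concepts entailed at its root, among $\bot$ and the subconcepts of $\mathcal T$ and $C$. In $\mathcal{EL}_\bot$, entailments have tree-shaped witnesses and types are computed bottom-up [6, 7]:

- **F3.** A consistent ABox $\mathcal B$ entails $C(u)$ iff some tree $t$ with $C\in\mathrm{tp}(t)$ maps to $\mathcal B$ with its root at $u$. An ABox is inconsistent iff some tree $t$ with $\bot\in\mathrm{tp}(t)$ maps to it.
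- **F4.** If the subtree at a node is replaced by a tree whose type is a superset, then the type of the whole tree does not decrease.

## 3 Contrastive Explanations

A *contrastive problem* (CP) is a tuple $\langle\mathcal K,C,a,b\rangle$ with $\mathcal K=\langle\mathcal T,\mathcal A\rangle$, $\mathcal K\models C(a)$ and $\mathcal K\not\models C(b)$. A *pattern* $q(\vec x)$ is an ABox over variables.

**Definition 1** ([1]). A *ground CE* consists of a pattern $q=q_{com}\cup q_{diff}$, vectors $\vec c,\vec d$ of individual names, and a set $\mathcal C\subseteq\mathcal A$, such that

- **C1** $\mathcal T,q(\vec c)\models C(a)$ and $\mathcal T,q(\vec d)\models C(b)$;
- **C2** $\mathcal K\models q(\vec c)$;
- **C3** $\mathcal K\models q_{com}(\vec d)$;
- **C4** $q(\vec c)$ is a *justification*: no proper subset entails $C(a)$ together with $\mathcal T$;
- **C5** $\mathcal C$ is subset-minimal such that $(\mathcal A\setminus\mathcal C)\cup q(\vec d)$ is consistent.

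The CE is *syntactic* if $q(\vec c)$ and $q_{com}(\vec d)$ are subsets of $\mathcal A$. We speak of *semantic* CEs when this is not required. The *difference* is $q_{diff}(\vec d)$.

A conflict set $\mathcal C$ exists iff $q(\vec d)$ is consistent, and it can then be found greedily. We therefore leave it implicit.

Definition 1 allows every atom of $q$ to have variables of its own. The two instances then need to share nothing but predicate names. The following condition makes them share a reason. The prototype described in the appendix of [1] also tests entailment at the level of the pattern.

**Definition 2.** A CE is *faithful* if $\mathcal T,q\models C(x)$ for a variable $x$, called the *root*, that $\vec c$ maps to $a$ and $\vec d$ maps to $b$.

The variant with quantified variables is not defined in [1]. We take the direct reading.

**Definition 3.** In a *quantified CE*, the entries of $\vec c$ and $\vec d$ may also be *blanks*. In each of C1–C5, the blanks in a set of assertions are read as existentially quantified. The CE is *syntactic* if $q(\vec c)$ and $q_{com}(\vec d)$ have homomorphisms to $\mathcal A$ that fix all individual names.

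A CE is *difference-minimal* if no CE has a difference that is a proper subset of its own. Comparisons are always made within the class of CEs under discussion. Most of our lower bounds use the following observation.

**Lemma 4.** Let $C=G\sqcap D$, where the concept name $G$ occurs in $\mathcal T$ at most as a conjunct of left-hand sides, and let $G(b)\notin\mathcal A$. Then every difference contains $G(b)$. Hence, if $\{G(b)\}$ is a difference, it is the only minimal one.

*Proof.* A consistent ABox entails $G(b)$ only if it contains it. So $G(b)\in q(\vec d)$ by C1 and C5, and $G(b)\notin q_{com}(\vec d)$ by C3. ∎

## 4 Ground Explanations

The algorithm of [1] starts from a product of the ABox with itself, makes it consistent, and then deletes atoms greedily. There are two obstacles. Greedy deletion that preserves the entailment for the foil need not produce a justification for the fact. Moreover, the choices made to restore consistency can rule out a smaller difference. Each obstacle alone causes hardness.

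**Theorem 5.** Computing a difference-minimal ground syntactic CE is NP-hard, and verifying difference-minimality is coNP-hard,

1. for a fixed $\mathcal{EL}$ TBox and concept;
2. for a fixed $\mathcal{EL}_\bot$ TBox and concept, even if C4 is dropped or replaced by minimality of the pattern.

Both statements hold for all CEs as well as for faithful CEs.

*Proof of 1.* Let $\mathcal T=\{F\sqsubseteq R,\ \exists r.R\sqsubseteq R,\ \exists s.R\sqsubseteq R\}$ and $C=G\sqcap R$. It is NP-complete to decide whether a digraph has a simple path from $a$ to $z$ through a given arc $e$, since this is the directed two disjoint paths problem [12]. We may assume that $(a,z)$ is an arc other than $e$. Represent $e$ by an $s$-assertion and all other arcs by $r$-assertions. With new individuals $b,b'$, add

$$G(a),\quad F(z),\quad r(b,b),\quad s(b,b'),\quad r(b',b'),\quad F(b').$$

The justifications of $C(a)$ consist of $G(a)$, $F(z)$ and a simple path from $a$ to $z$. A justification through $e$, used as a pattern, gives a faithful CE with difference $\{G(b)\}$. Conversely, if $q(\vec d)$ contains $s(b,b')$, then $q(\vec c)$ contains $e$. This applies to every CE with difference $\{G(b)\}$. By Lemma 4, computing a minimal difference decides the path problem.

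For verification, the arc $(a,z)$ gives a faithful CE with difference $\{G(b),r(b,u),F(u)\}$, where $u$ is fresh. With a proper subset of this difference, $R(b)$ can only be derived through $s(b,b')$. So this CE is difference-minimal iff the required path does not exist. ∎

We now determine exactly when verification is tractable for faithful CEs.

**Definition 6.** Let $\mathcal T$ and $C$ be in $\mathcal{EL}_\bot$. A *reason* is a consistent tree $t$ with $C\in\mathrm{tp}(t)$. The pair $(\mathcal T,C)$ is *bounded* if, for some $k$, every reason remains a reason when cut off at depth $k$.

Boundedness characterizes first-order rewritability over consistent ABoxes, and it is decidable [6].

To use unboundedness, we encode digraphs as ABoxes. A *context* is a tree in which one subtree below the root has been replaced by a hole. For contexts $\alpha,\beta$ and a tree $\gamma$, put $t_m=\alpha[\beta^m[\gamma]]$. A *network* is a digraph $\Gamma$ with vertices $s\ne z$ such that $z$ has no outgoing arc and every vertex is reachable from $s$. The ABox $\mathcal B_\Gamma$ is built as follows.

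- It has a *block* for each vertex. This is a copy of $\gamma$ for $z$, and a copy of $\beta$ without its hole for every other vertex.
- For each arc $(v,v')$, a copy of the edge into the hole of $\beta$ leads from block $v$ to the root of block $v'$.
- A copy of $\alpha$ has its hole identified with the root of block $s$. Its root is the root of $\mathcal B_\Gamma$.

A walk $w$ from $s$ to $z$ with $m$ arcs gives a canonical homomorphism $\pi_w:t_m\to\mathcal B_\Gamma$.

**Lemma 7.** If $(\mathcal T,C)$ is unbounded, then $\alpha,\beta,\gamma$ can be chosen so that every $t_m$ is a reason, and the following hold for every network $\Gamma$.

1. $\mathcal B_\Gamma$ is consistent.
2. For every reason $t'$ and root-preserving $h:t'\to\mathcal B_\Gamma$, there are a walk $w$ from $s$ to $z$, say with $m$ arcs, and a homomorphism $\sigma:t_m\to t'$ with $h\sigma=\pi_w$.
3. The justifications of $C$ at the root of $\mathcal B_\Gamma$ are exactly the images of the maps $\pi_w$ for simple paths $w$.

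Ordinary pumping shows that each path entails $C$. It does not exclude justifications assembled from incomplete blocks along several paths. To exclude these, we pump a most general reason, and we preserve the types of all its weakenings as well as its own type.

**Theorem 8.** Fix an $\mathcal{EL}_\bot$ TBox $\mathcal T$ and concept $C$. Verifying that a faithful ground syntactic CE is difference-minimal is in P if $(\mathcal T,C)$ is bounded, and coNP-complete otherwise. Hardness holds for CEs with an empty conflict set and two assertions in the difference.

*Proof.* **Bounded case.** There are finitely many trees of depth at most $k$ up to homomorphic equivalence. So there is a finite set of reasons such that every reason receives a homomorphism from one of them. By F3, one of them maps into the pattern of any faithful CE, root to root.

Use this reason as a new pattern, with the induced instantiations. The fact instance is unchanged by C4. The foil instance and the difference can only shrink. It therefore suffices to test polynomially many instantiations of finitely many patterns.

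**Membership in coNP.** Let $\Delta$ be the given difference. Guess $\Delta'\subsetneq\Delta$, a justification $\mathcal J\subseteq\mathcal A$ of $C(a)$, and a consistent $\mathcal H\subseteq\mathcal A\cup\Delta'$. Check that $\mathcal J\times\mathcal H$ entails $C$ at $(a,b)$.

If it does, this product with its two projections is a faithful CE with difference inside $\Delta'$. Its fact instance is all of $\mathcal J$, because $\mathcal J$ is minimal. Conversely, a faithful CE with a smaller difference gives the successful guess $\mathcal J=q(\vec c)$, $\mathcal H=q(\vec d)$.

**Hardness.** Let $\Gamma$ be a network with $n+1\ge3$ vertices. It is NP-complete to decide whether $\Gamma$ has a Hamiltonian path from $s$ to $z$. We may assume that $(s,z)$ is an arc. Let $\Gamma'$ be a path with $n$ arcs from $s'$ to $z'$, together with the arc $(s',z')$. In $\mathcal B_{\Gamma'}$, let $e_0$ be the edge from $\alpha$ to block $s'$, and let $e_1$ be the edge for $(s',z')$. Put

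$$\mathcal A=\mathcal B_\Gamma\ \uplus\ (\mathcal B_{\Gamma'}\setminus\{e_0,e_1\}),$$

and let $a,b$ be the two roots. By Lemma 7, $\mathcal A\cup\{e_0,e_1\}$ is consistent, and each of its subsets that entails $C(b)$ contains $e_0$. So we have a CP. The pattern $t_1$, instantiated along $(s,z)$ and $(s',z')$, gives a faithful CE $E$ with difference $\{e_0,e_1\}$ and no conflicts.

If $\Gamma$ has a Hamiltonian path, the pattern $t_n$ gives a faithful CE with difference $\{e_0\}$.

Conversely, take a faithful CE with a smaller difference than $E$. This difference is $\{e_0\}$. The component of $b$ in $q(\vec d)$ therefore lies in $\mathcal B_{\Gamma'}\setminus\{e_1\}$, which is a copy of $t_n$. By Lemma 7(3), $q(\vec c)$ is a copy of $t_m$ along a simple path of $\Gamma$ with $m$ arcs. By faithfulness and F3, one reason $t'$ maps to both $t_m$ and $t_n$.

Applied to networks that are paths, Lemma 7(2) says that every homomorphism from a reason to $t_m$ or $t_n$ has a right inverse. So $t_m$ and $t_n$ map to $t'$, and hence to each other. These last two maps again have right inverses, which are injective. Thus $m=n$, and the simple path is Hamiltonian. ∎

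The proof also settles one form of the counting and enumeration questions raised in [1].

**Corollary 9.** Fix $(\mathcal T,C)$ in $\mathcal{EL}_\bot$. Given a CP and a set $\Delta$, consider the sets $q(\vec c)$ of the faithful ground syntactic CEs with difference inside $\Delta$. If $(\mathcal T,C)$ is bounded, they can be listed in polynomial time. Otherwise, counting them is #P-hard, and they cannot be listed in output-polynomial time unless P = NP.

*Proof.* The bounded case is as above. In the reduction, for $\Delta=\{e_0\}$, these sets correspond bijectively to the Hamiltonian paths, which are #P-hard to count [13]. An output-polynomial algorithm would decide in polynomial time whether there is one. ∎

## 5 Quantified Syntactic Explanations

Both obstacles of Section 4 arise because naming the individuals identifies different variables of the pattern. Blanks let us keep them apart. For the fact, we keep all variables apart, so that C4 becomes minimality of the pattern. For the foil, we use one blank for each pair of an individual and a type. All consistent uses of the ABox then fit into one consistent ABox.

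**Theorem 10.** Fix an $\mathcal{ALCI}$ TBox $\mathcal T$ and concept $C$. A faithful quantified syntactic CE whose difference has minimum cardinality can be computed in polynomial time, given oracles for consistency and for instance checking of $C$ with respect to $\mathcal T$. In particular, no oracle is needed for $\mathcal{EL}_\bot$ and $\mathcal{ELI}$.

*Proof.* By C4, patterns use only symbols from $\Sigma$. We ignore all other assertions until the conflict set is computed. Let $\mathcal N$ be as in F2.

A *candidate* is a pair $(\tau,\Delta)$ in which $\tau$ is an individual of $\mathcal N$. The set $\Delta$ consists of assertions on pairs $(u,\tau')$, where $u$ is $b$ or an individual of $\mathcal A$, and its second projection must be contained in $\mathcal N$. Put

$$\mathcal H_\Delta=(\mathcal A\times\mathcal N)\cup\Delta .$$

This ABox maps to $\mathcal N$, so it is consistent. The candidate is *successful* if $\mathcal A\times\mathcal H_\Delta$ entails $C$ at $x=(a,(b,\tau))$.

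*Every faithful CE gives a successful candidate with $|\Delta|\le|q_{diff}(\vec d)|$.* Choose $g:q(\vec d)\to\mathcal N$, and choose $h:q_{com}(\vec d)\to\mathcal A$ fixing individual names. Extend $h$ by sending all remaining terms to $b$. Let $\tau=g(b)$, and let $\Delta$ be the image of $q_{diff}(\vec d)$ under $e\mapsto(h(e),g(e))$. This map sends $q(\vec d)$ into $\mathcal H_\Delta$. Since $q(\vec c)$ maps to $\mathcal A$, the pattern maps to $\mathcal A\times\mathcal H_\Delta$ with its root at $x$. Success follows from faithfulness and F1.

*Every successful candidate gives a faithful CE with at most $|\Delta|$ assertions in its difference.* Greedily choose a minimal $q\subseteq\mathcal A\times\mathcal H_\Delta$ that entails $C(x)$, and regard its individuals as variables.

- Let $\vec c$ send $x$ to $a$, and all other variables to distinct blanks. Then $q(\vec c)$ is isomorphic to $q$, which gives C4. The first projection maps it to $\mathcal A$.
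- Let $\vec d$ be the projection to $\mathcal H_\Delta$, where $(b,\tau)$ is named $b$ and all other pairs are blanks. Then $q(\vec d)$ is consistent.
- Put an atom into $q_{com}$ if its image lies in $\mathcal A\times\mathcal N$, and into $q_{diff}$ otherwise. Then $q_{com}(\vec d)$ maps to $\mathcal A$ fixing $b$, and the difference lies in $\Delta$.

Condition C1 follows from F1.

*Some successful candidate has constant size.* Choose $g:\mathcal A\to\mathcal N$. Let $\tau=g(a)$, and let $\Delta$ be the copy of $\mathcal N$ on the pairs $(b,\tau')$. The map $u\mapsto(u,(b,g(u)))$ sends $\mathcal A$ into $\mathcal A\times\mathcal H_\Delta$ and $a$ to $x$. So this candidate is successful.

There are polynomially many candidates with $|\Delta|\le|\mathcal N|$. We test them all, and build the CE from a smallest successful one. ∎

The degree of this polynomial depends on $\mathcal T$ and $\Sigma$.

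## 6 Quantified Semantic Explanations

In a semantic CE, a blank may stand for an object whose existence only follows from the TBox. In $\mathcal{EL}_\bot$, a finite canonical model represents these objects well enough.

**Theorem 11.** Fix an $\mathcal{EL}_\bot$ TBox and concept. The difference of some difference-minimal faithful quantified semantic CE can be computed in polynomial time.

*Proof.* Map a justification of $C(a)$ to $\mathcal N$. Let $\Delta_0$ be a copy of $\mathcal N$ in which the image of $a$ is named $b$ and all other individuals are fresh. The justification, used as a pattern with empty commonality, gives a CE with difference inside $\Delta_0$.

Let $\mathcal U$ be the polynomial-size canonical model of $\mathcal K$ [14], with the individuals of $\Delta_0$ included among its named elements. Every edge into a named element is an assertion of $\mathcal A$. An $\mathcal{EL}$ concept holds at a named element iff $\mathcal K$ entails this.

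Define candidates and success as in Theorem 10, with $\mathcal U$ in place of $\mathcal A$. Say that $\Delta\subseteq\Delta_0$ *passes* if, for some $g:\Delta\to\mathcal N$ that is also defined on $b$, the candidate $(g(b),\Delta^g)$ is successful. Here $\Delta^g$ is the image of $\Delta$ under $u\mapsto(u,g(u))$.

Every difference inside $\Delta_0$ passes. Indeed, $q(\vec c)$ and $q_{com}(\vec d)$ map to the model $\mathcal U$. The argument of Theorem 10 then applies, with $h$ fixing the individuals of $\Delta_0$.

Conversely, suppose that $\Delta$ passes. By F3, a subset-minimal reason $q$ maps into the product with its root at $x$. Let $\vec c$ send the root to $a$, and all other nodes to distinct blanks. Then C2 and C4 hold. Let $\vec d$ send each node lying over some $(u,g(u))$ to $u$, and all other nodes to distinct blanks. Let $q_{diff}$ consist of the atoms lying over $\Delta^g$.

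Then $q(\vec d)$ maps to $\mathcal N$, and $q_{com}(\vec d)$ maps to $\mathcal U$ fixing individual names. Each component of $q_{com}$ is a tree whose root is named by $\vec d$. Its match in $\mathcal U$ consists of entailed assertions on named elements, with trees attached to them. So C3 holds, and $\Delta$ contains a difference.

A minimal passing subset of $\Delta_0$ is therefore a minimal difference. There are only constantly many pairs $\Delta,g$ to test. ∎

With inverse roles, a pattern can move through the anonymous objects of the fact while staying in place among those of the foil, and vice versa. This gives two counters. With disjunction, the foil alone can force the pattern to spell a computation.

**Theorem 12.** There are a fixed $\mathcal{ELI}$ TBox and a fixed $\mathcal{ALC}$ TBox, each with the concept $C=G\sqcap\mathsf{Done}$, for which the following hold.

1. It is undecidable whether a faithful quantified semantic CE is difference-minimal.
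2. No algorithm computes the difference of a difference-minimal CE of this class.

The same holds for minimum cardinality. For the $\mathcal{ALC}$ TBox, it also holds without faithfulness.

## 7 Conclusion and Future Work

Whether differences can be minimized depends on what the evidence may refer to. With named individuals, verification for faithful syntactic CEs in $\mathcal{EL}_\bot$ is tractable exactly in the bounded case, unless P = NP. Quantifying over the ABox reduces the computation of a smallest faithful difference to entailment, for every fixed $\mathcal{ALCI}$ TBox and concept. Quantifying over anonymous objects is manageable in $\mathcal{EL}_\bot$, but can make minimization impossible in $\mathcal{ELI}$ and $\mathcal{ALC}$. This suggests quantified syntactic CEs as a basis for implementations.

Our dichotomy does not cover inverse roles, unfaithful CEs, or the problem of computing a ground CE. We also leave open the combined complexity of the decidable quantified variants.

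## References

1. P. Koopmann, Y. Mahmood, A.-C. Ngonga Ngomo, B. Tiwari. Can you tell the difference? Contrastive explanations for ABox entailments. arXiv preprint, November 2025.
2. Y. Mahmood, A. Sharma, A.-C. Ngonga Ngomo, B. Tiwari. Rethinking explanations: Formalizing contrast in description logics. arXiv:2605.01442, 2026.
3. R. Peñaloza, B. Sertkaya. Understanding the complexity of axiom pinpointing in lightweight description logics. *Artif. Intell.* 250, 2017.
4. M. Bienvenu, D. Figueira, P. Lafourcade. How hard is it to decide if a fact is relevant to a query? arXiv:2604.22422, 2026.
5. M. Bienvenu, C. Bourgaux. Inconsistency-tolerant querying of description logic knowledge bases. *Reasoning Web*, 2016.
6. M. Bienvenu, C. Lutz, F. Wolter. First-order rewritability of atomic queries in Horn description logics. *IJCAI*, 2013.
7. C. Lutz, L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. *Artif. Intell.* 308, 2022.
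8. M. Funk, J. C. Jung, C. Lutz, H. Pulcini, F. Wolter. Learning description logic concepts: When can positive and negative examples be separated? *IJCAI*, 2019.
9. E. Botoeva, C. Lutz, V. Ryzhikov, F. Wolter, M. Zakharyaschev. Query inseparability for ALC ontologies. *Artif. Intell.* 272, 2019.
10. F. Baader, I. Horrocks, C. Lutz, U. Sattler. *An Introduction to Description Logic.* Cambridge University Press, 2017.
11. M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Syst.* 39(4), 2014.
12. S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.* 10, 1980.
13. L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8(3), 1979.
14. C. Lutz, D. Toman, F. Wolter. Conjunctive query answering in the description logic EL using a relational database system. *IJCAI*, 2009.
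15. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

## A Omitted Proof Details

### A.1 Hardness caused by conflicts

*Proof of Theorem 5(2).* Let $C=G\sqcap\exists r.R$, and let $\mathcal T$ consist of

$$F\sqsubseteq R,\qquad \exists r.R\sqcap\exists s_i.V_i\sqsubseteq R\quad(i=0,1),$$
$$\exists s_1.(V_0\sqcap V_1)\sqsubseteq X,\qquad \exists r.X\sqsubseteq X,\qquad G\sqcap X\sqsubseteq\bot .$$

Let $\varphi$ be a CNF formula with $m$ clauses. The ABox contains $G(a)$ and two $r$-chains, $a,a_1,\dots,a_{m+1}$ and $b,b_1,\dots,b_{m+1}$, whose last elements are in $F$. For $j\le m$ and $i=0,1$, the individual $a_j$ has its own $s_i$-successor in $V_i$. Each propositional variable $v$ is an individual in both $V_0$ and $V_1$. We add $s_i(b_j,v)$ whenever setting $v$ to $i$ satisfies clause $j$. This ABox is consistent and gives a CP.

Suppose that $\varphi$ is satisfiable, and choose a true literal in each clause. Take the tree pattern consisting of $G(x)$, an $r$-chain of length $m+1$ ending in $F$, and one $s_i$-successor in $V_i$ for each chosen literal. This pattern is faithful and minimal, and its fact instance is a justification. Its foil instance never contains both $V_0(v)$ and $V_1(v)$, so it is consistent. The difference is $\{G(b)\}$.

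Conversely, suppose that a consistent $q(\vec d)$ contains $G(b)$ and derives $\exists r.R$ at $b$ through $b_1$, using assertions of $\mathcal A$. It then contains the whole chain and, for each $j$, a pair $s_i(b_j,v)$, $V_i(v)$. If one variable were used with both values, then $X(b)$ and hence $\bot$ would follow. So $\varphi$ is satisfiable. This direction uses neither C4 nor faithfulness. By Lemma 4, computation is NP-hard.

For verification, take the tree pattern with $i=1$ throughout. Instantiate it for the foil by $b$ and distinct fresh individuals, with empty commonality. Any smaller difference still contains $G(b)$, so it omits part of the fresh tree. The derivation must then go through $b_1$. Hence this CE is difference-minimal iff $\varphi$ is unsatisfiable. ∎

### A.2 Justifications as simple paths

*Proof of Lemma 7.* Say that a homomorphism $h:u'\to u$ of trees *splits* if $h\sigma=\mathrm{id}$ for some homomorphism $\sigma:u\to u'$. Define

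$$\Phi(u)=\{\mathrm{tp}(u')\mid \text{some homomorphism } u'\to u \text{ does not split}\}.$$

Let $k$ be the finite number of possible pairs $(\mathrm{tp}(u),\Phi(u))$.

Choose a reason $\hat t$ that is no longer a reason when cut off at depth $k$. The reasons that map to $\hat t$ have bounded depth, so they form finitely many classes under homomorphic equivalence. Choose a class that is minimal in the homomorphism order, and in it a tree $t$ with as few assertions as possible. Then $t$ has depth greater than $k$, and every endomorphism of $t$ is an automorphism. This implies:

$(*)$ *Every homomorphism $h$ from a reason $t'$ to $t$ splits.*

Indeed, minimality gives $g:t\to t'$, and we can take $\sigma=g(hg)^{-1}$.

On a longest branch of $t$, two nodes below the root have subtrees with the same pair $(\mathrm{tp},\Phi)$. Accordingly, write $t=\alpha[\beta[\gamma]]$ with

$$\mathrm{tp}(\beta[\gamma])=\mathrm{tp}(\gamma)=:\tau,\qquad \Phi(\beta[\gamma])=\Phi(\gamma)=:\Phi .$$

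By F4, every $t_m$ has the same type as $t$, and so is a reason.

Let $u$ be a tree, and let $h:u\to\mathcal B_\Gamma$ send its root to the root of a block $v$. Call $u$ *full* if there are a walk from $v$ to $z$, say with $m$ arcs, and a homomorphism $\sigma:\beta^m[\gamma]\to u$ such that $h\sigma$ is the canonical map along that walk.

**Claim.** We have $\mathrm{tp}(u)\subseteq\tau$. If $u$ is not full, then $\mathrm{tp}(u)$ is contained in a member of $\Phi$.

*Proof of Claim.* If $v=z$, then $h$ maps into $\gamma$, and $u$ is full iff $h$ splits. Both statements follow.

Otherwise, we use induction on the depth of $u$. Consider the subtrees $u_i$ that begin where a branch of $u$ first crosses an edge representing an arc. Replace each full $u_i$ by $\gamma$, equipped with the identity map. Replace every other $u_i$ by a tree whose type contains $\mathrm{tp}(u_i)$, equipped with a homomorphism to $\gamma$ that does not split. Such a tree exists by induction.

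Call the result $u^*$. By induction and F4, $\mathrm{tp}(u)\subseteq\mathrm{tp}(u^*)$. The chosen maps, together with $h$ on the upper part, form a homomorphism $h^*:u^*\to\beta[\gamma]$. Hence $\mathrm{tp}(u^*)\subseteq\tau$.

If $h^*$ does not split, then $\mathrm{tp}(u^*)\in\Phi$. If it splits, a right inverse sends $\gamma$ into one of the replacements and splits the map of that replacement. The corresponding $u_i$ was therefore full. Combining its witness with the right inverse on $\beta$ shows that $u$ is full. ∎

Now let $t'$ be any tree with a root-preserving homomorphism to $\mathcal B_\Gamma$. Make the same replacements where its branches leave $\alpha$, with $\beta[\gamma]$ in place of $\gamma$. This is possible because the two trees have the same $\tau$ and $\Phi$. We obtain a tree $t^*$ with a homomorphism to $t$, and

$$\mathrm{tp}(t')\subseteq\mathrm{tp}(t^*)\subseteq\mathrm{tp}(t).$$

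In particular, $t'$ is consistent. Every individual of $\mathcal B_\Gamma$ is reachable from the root, so an inconsistent tree mapping anywhere into $\mathcal B_\Gamma$ would extend to one mapping at the root. Thus F3 gives (1).

If $t'$ is a reason, so is $t^*$, and its map to $t$ splits by $(*)$. As in the claim, the right inverse passes through the replacement of a full subtree. This gives (2).

By F3 and (2), every subset of $\mathcal B_\Gamma$ that entails $C$ at the root contains the image of some $\pi_w$. It therefore contains such an image for a simple path. These images entail $C$, and they are pairwise incomparable. This gives (3). ∎

### A.3 Undecidability with inverse roles

In both reductions for Theorem 12, Lemma 4 applies and the ABox contains $G(a)$ and $\mathsf{Done}(a)$. The pattern $\{G(x),\mathsf{Done}(x)\}$ then gives a faithful CE with difference $\{G(b),\mathsf{Done}(b)\}$. This CE is minimal, by inclusion or by cardinality, iff $\{G(b)\}$ is not a difference. By Lemma 4, computing a minimal difference answers the same question. It thus suffices to show that it is undecidable whether $\{G(b)\}$ is a difference.

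*Proof of Theorem 12 for $\mathcal{ELI}$.* Fix a two-counter machine for which halting from counter values $(n,0)$ is undecidable [15]. Its states are concept names, with initial state $S_0$ and a different halting state $\mathsf{Done}$. Abbreviate $\exists r_k.\exists r_k^-.D$ by $\Diamond_kD$. For $\{k,l\}=\{1,2\}$ and $i\in\mathbb Z_3$, the TBox contains

$$X^k_i\sqsubseteq L^k_i\sqcap L^l_0\sqcap L^l_1\sqcap L^l_2\sqcap Z^l\sqcap\exists r_l.\top\sqcap\Diamond_kX^k_{i+1},$$
$$G\sqsubseteq S_0,\qquad \Diamond_k\mathsf{Done}\sqsubseteq\mathsf{Done}.$$

For a transition from $S$ to $S'$ that increments, decrements or zero-tests counter $k$, it contains, respectively,

$$L^k_{i+1}\sqcap\Diamond_k(S\sqcap L^k_i)\sqsubseteq S',\qquad L^k_{i-1}\sqcap\Diamond_k(S\sqcap L^k_i)\sqsubseteq S',\qquad S\sqcap Z^k\sqsubseteq S'.$$

Define an infinite structure $W_k$ with *positions* $p_0,p_1,\dots$ as follows. Each pair of consecutive positions has its own common $r_k$-successor. Each position has its own $r_l$-successor. Position $p_j$ carries $L^k_{j\bmod3}$, all three names $L^l_i$, and $Z^l$. Position $p_0$ also carries $Z^k$.

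Let $a$ be position $p_n$ of $W_1$, and let $b$ be position $p_0$ of $W_2$. The ABox consists of the part of $W_1$ up to $a$, together with

$$X^1_{n\bmod3}(a),\quad G(a),\quad\mathsf{Done}(a),\quad X^2_0(b),\quad Z^2(b).$$

Both $W_1$ and $W_2$ map into every model of $\mathcal K$, respecting $a$ and $b$.

Consider a pair $(p_{j_1},p_{j_2})$ in $W_1\times W_2$. An $r_k$-step followed by a backward $r_k$-step changes $j_k$ by at most one and leaves $j_l$ unchanged. Every such change that keeps $j_k\ge0$ is possible. The pair carries $L^k_i$ iff $j_k\equiv i\pmod 3$, and it carries $Z^k$ iff $j_k=0$.

Once $G$ is added at $(a,b)$, the transition axioms therefore derive exactly the configurations of the run. If the run halts, $\mathsf{Done}$ spreads back to $(a,b)$. Otherwise we obtain a model of $\mathcal T$ in which $\mathsf{Done}$ and all $X^k_i$ are empty.

Suppose that the machine halts. Take a minimal finite part of $W_1\times W_2$, extended by $G$ at $(a,b)$, that entails $C$ at $(a,b)$. Use it as a pattern, with distinct blanks for all variables except the root. The two projections give C2 and C3. This is a faithful CE with difference $\{G(b)\}$.

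Conversely, take such a CE. We turn $W_1\uplus W_2$ into a model of $\mathcal K$ by adding the required names $X^k_i$ in $W_k$, adding $G$ at $a$, and making all states true throughout $W_1$. By C2 and C3, the component of the root of $q$ maps to the first part of this model, and also to the second part extended by $G(b)$. No state and no $X^k_i$ occurs in both parts. So this component maps to $W_1\times W_2$ extended by $G$ at $(a,b)$. By faithfulness and F1, it entails $\mathsf{Done}$ at the root. Hence the machine halts. ∎

### A.4 Undecidability with disjunction

*Proof of Theorem 12 for $\mathcal{ALC}$.* A universal Turing machine gives an alphabet $\Theta$, letters $\square,f\in\Theta$, and a relation $\mathit{Step}$ between nonempty words of equal length, regular as a language over $\Theta\times\Theta$, for which the following is undecidable. Given $u\in\Theta^+$, is there a *computation* on $u$? This means a sequence $c_0,\dots,c_n$ with $n\ge1$, $c_0\in u\,\square^+$ and all $(c_{j-1},c_j)\in\mathit{Step}$, in which $f$ occurs.

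**Listings.** The *visible* concept names are $\mathsf{Start}$, $\mathsf{End}_0$, $\mathsf{End}_1$, and the *letters* $(\theta,i,e)\in\Theta\times\mathbb Z_2\times\{0,1\}$. For $c\in\Theta^+$, let $[c]_i$ spell $c$ with parity $i$, and with $e=1$ exactly at the last position. All parities are taken modulo 2.

An $r$-path *shows* a sequence $w=(c_0,\dots,c_n)$ if its nodes carry the successive letters of $[c_0]_0\cdots[c_n]_n$, its first node carries $\mathsf{Start}$, and its last node carries $\mathsf{End}_n$. The words $c_j$ may have any lengths, so showing some sequence that contains $f$ is a regular property of paths.

We run a finite automaton along $r$-paths, using the inclusions $G\sqsubseteq S_0$ and $\exists r.\mathsf{Done}\sqsubseteq\mathsf{Done}$, and inclusions of the forms

$$S\sqcap V\sqsubseteq\forall r.S',\qquad S\sqcap V\sqsubseteq\mathsf{Done},$$

where $V$ is a possibly empty conjunction of visible names. We choose the automaton so that the following holds.

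$(\dagger)$ *An ABox whose concept assertions are $G(b)$ and visible ones entails $\mathsf{Done}(b)$ iff some $r$-path from $b$ has a final part that shows a sequence containing $f$.*

**The knowledge base.** The fact $a$ has an $r$-loop and carries $G$, $\mathsf{Done}$ and all visible names. The foil $b$ has an $r$-loop and an $r$-edge to the root of a tree. This tree contains all branches made of the following segments.

- Segment 0 spells $[y_0]_0$ for some $y_0\in u\,\square^+$.
- Segment $j\ge1$ has two letters at each node. It spells both $[y_j]_j$ and $[x_{j-1}]_{j-1}$, for some $(x_{j-1},y_j)\in\mathit{Step}$.
- The first nodes of segments 0 and 1 carry $\mathsf{Start}$.

The last node of a segment $j\ge1$ is a *fork*. It satisfies $\mathsf{End}_j\sqcup\mathsf{Tail}_j$. For every $x\in\Theta^+$, the concept $\mathsf{Tail}_j$ requires an additional path below the fork, called a *tail*, that spells $[x]_j$ and ends in $\mathsf{End}_j$.

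The first $|u|$ nodes of the tree are in the ABox. The rest is generated by the states of a finite automaton that does not depend on $u$. Each state is a concept name that implies its visible labels and, for each of its transitions, an $r$-successor. Fork states also imply the disjunction. We call these states and the names $\mathsf{Tail}_j$ *hidden*.

Choosing one disjunct at each fork gives a structure on $b$ and its descendants, which we call *standard*. Every model of $\mathcal K$ receives a homomorphism from a standard structure. Conversely, each standard structure yields a model of $\mathcal K$ when we add the single point $a$, with its loop and all non-hidden names.

**From a computation to a CE.** Let $w=(c_0,\dots,c_n)$ be a computation, and follow the branch with $x_j=y_j=c_j$. If the fork of segment $n$ carries $\mathsf{End}_n$, then $w$ is shown from the start of segment 0. Otherwise it is shown from the start of segment 1, ending in a tail. Because of the loop at $b$, either starting point is reached by a walk of length $|c_0|+1$.

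So $\mathcal K$ entails at $b$ the path pattern that takes $|c_0|+1$ steps and then shows $w$. The pattern also matches at $a$. Add $G$ at its root. By $(\dagger)$, the result entails $C$ there. Minimizing it and using distinct blanks below the root gives a faithful CE with difference $\{G(b)\}$.

**From a CE to a computation.** Take any CE with difference $\{G(b)\}$. By C4 and F1, $q(\vec c)$ is connected and contains $a$. By C2, it maps to the single point $a$ in the models above. So $q$ contains no hidden names.

By C3, the component of $b$ in $q_{com}(\vec d)$ maps to every standard structure. Its concept names are therefore all visible. By C1 and $(\dagger)$, it contains a path that shows some $w=(c_0,\dots,c_n)$ containing $f$. Thus every standard structure shows this same $w$.

Choose $\mathsf{Tail}_j$ at exactly those forks where $(y_0,\dots,y_j)=w$, and $\mathsf{End}_j$ at all others. A path that shows $w$ starts in segment 0 or 1. Each node has at most one letter of each parity, and the required parity changes exactly at the end of a segment. So there are two cases.

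- *The path starts in segment 0.* It then reads $y_0,y_1,\dots$. It cannot enter a tail, because the parity is wrong. So it ends at a fork that carries an end marker and has $(y_0,\dots,y_j)=w$. Our choice excludes this.
- *The path starts in segment 1.* It then reads $x_0,x_1,\dots$. It cannot end at the fork of segment $j$, because it would need $\mathsf{End}_{j-1}$ there. So it ends in a tail below such a fork, and $w=(x_0,\dots,x_{j-1},x)$. Since this tail exists, also $w=(y_0,\dots,y_j)$.

Hence $n=j\ge1$ and $c_0\in u\,\square^+$, and $(c_{i-1},c_i)=(x_{i-1},y_i)\in\mathit{Step}$ for $1\le i\le n$. So $w$ is a computation. This direction did not use faithfulness. ∎
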